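# Extended bulk states and a comb of localization transitions for the Laplacian on highly connected heterogeneous networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the unweighted Laplacian on the infinite tree that is the local limit of the configuration model. The degrees are negative binomial, with shape $\gamma$ and large fixed mean $c$, conditioned to be at least $(\ln c)^2$. For energies $\varepsilon c\le E\le c(\ln c)^2$, and up to small margins at the thresholds, we prove that there are three regimes. For $E/c$ below $\lambda_1\sim\gamma^{-1}\ln\ln c$, the spectrum is purely absolutely continuous. The bulk is therefore extended, although it appears localized when $c\to\infty$ is taken first. Between $\lambda_1$ and an explicit $\lambda_2\propto\ln c$, narrow extended bands near the integers alternate with intervals of dense pure point spectrum, so the spectral type changes at least of order $c\ln c$ times. We find the asymptotic position of the band edges when $E$ is of order $c\ln c$. Above $\lambda_2$ the spectrum is pure point.

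## 1 Introduction

On a network with a broad degree distribution, a Laplacian eigenvector concentrates on nodes whose degrees are close to its eigenvalue [1,2]. An infinite network has infinitely many such nodes, so this does not decide whether the eigenvector is localized in the sense of Anderson.

Da Silva, Tapias, Sollich and Metz [3] approached this question by solving the resolvent equations in the limit of infinite mean degree $c$. For constant couplings and gamma-distributed rescaled degrees, they found that all bulk states are localized, with the exponents of the critical Anderson model on random graphs. Their solution takes $c\to\infty$ before removing the imaginary part of the energy. It leaves open the phase of a network whose mean degree is large but finite.

The corresponding problem for a regular tree with a smooth random potential is well understood. It goes back to Abou-Chacra, Thouless and Anderson [4]. Localization was proved by Aizenman and Molchanov [5], and resonant delocalization by Aizenman and Warzel [6]. Bapst [7] found the threshold at large degree, and Aggarwal and Lopatto [8] proved that the mobility edges are sharp. These proofs need an independent potential with a density. For the Laplacian, the potential is integer-valued and is determined by the graph.

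Less is known when the tree itself is the disorder. Absolutely continuous spectrum has been obtained when the relative degree fluctuations are small [9,10]. For adjacency operators, Becker and Oltman [11] excluded it near the percolation threshold. Bordiga, Cipolloni and Salvi [12] showed that the averaged spectral measure of a supercritical tree has an absolutely continuous part, which does not determine the spectral type of a realization.

Here we obtain the phase diagram of the constant-coupling model of [3] at large fixed $c$, with a minimal degree $(\ln c)^2$ and for $\varepsilon\le E/c\le(\ln c)^2$. The bulk is extended. The reason is that a node has of order one neighbours at each small degree difference, however large $c$ is, and summing these resonances gives a factor $\ln c$. The passage to the localized tail does not occur at a single mobility edge. Each integer degree in a range of length of order $c\ln c$ produces its own extended band, and localized states separate consecutive bands. The Anderson model can have several mobility edges when its potential is multimodal [8]. Here their number diverges with $c$ although the degree distribution is unimodal.

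Section 2 defines the model. Section 3 states our estimates on the resolvent equations and two criteria for the spectral type. Section 4 states the main theorem and derives it from them, and section 5 discusses its scope. The four appendices prove the propositions of section 3.

## 2 The Laplacian, its local limit and its resolvent

Fix $\gamma>0$ and put $\ell=\ln c$. The degree distribution is
$$p_k\propto\frac{\Gamma(k+\gamma)}{k!}\Big(\frac{c}{c+\gamma}\Big)^k,\qquad k\ge\ell^2 .$$
This is the negative binomial law of [3] with a mass $O((\ell^2/c)^\gamma)$ removed. The rescaled degrees $k/c$ still have the limiting density $\nu(\kappa)=\gamma^\gamma\kappa^{\gamma-1}e^{-\gamma\kappa}/\Gamma(\gamma)$. The size-biased law $q_k=kp_k/\sum_jjp_j$ satisfies, on its support,
$$q_k\le\frac Cc e^{-\gamma k/2c},\qquad \frac{q_{k+1}}{q_k}=1+O\Big(\frac1c+\frac1k\Big),\qquad q_k\sim\frac{k}{c^2}\,\nu(k/c)\quad(k\le c\ell^4).\tag{1}$$

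As the number $N$ of nodes grows, the configuration model converges locally to a random tree. Its root $o$ has degree law $p$, and all other nodes independently have degree law $q$. On this tree we consider
$$(L\psi)(x)=d_x\psi(x)-\sum_{y\sim x}\psi(y).$$
The matrix of [3] is $L/c$. The Laplacian of a locally finite graph is essentially self-adjoint on finitely supported functions [13]. The tree contains arbitrarily large $k$-regular balls for every $k\ge\ell^2$, so the spectrum almost surely contains $[\ell^2,\infty)$. By unimodularity, an almost sure property of the root holds at every node [14, Lemma 2.3]. It therefore suffices to find the type of the spectral measure at $o$.

For $z=E+i\eta$ with $\eta>0$, let $G_{xy}=(L-z)^{-1}_{xy}$. The local density of states (LDoS) is $\pi^{-1}\operatorname{Im}G_{oo}$. For $x\ne o$, let $G_x$ be the diagonal resolvent entry at $x$ of the restriction of $L$ to the subtree of $x$. These cavity resolvents have a common law, that of a variable $G$, and obey
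$$G_x=\Big(d_x-z-\sum_{y\text{ child of }x}G_y\Big)^{-1}.\tag{2}$$
The same formula gives $G_{oo}$.

Throughout, $\varepsilon\in(0,1/10)$ is fixed, $c$ is large, and
$$E=\lambda c,\qquad\varepsilon\le\lambda\le\ell^2,\qquad0\le\eta\le e^{-c}.$$
Constants $C$ and $O(\cdot)$ depend only on $\gamma$ and $\varepsilon$. The symbol $o(1)$ refers to $c\to\infty$, uniformly in $E$ and $\eta$. The key parameter is
$$t=Eq_{\lfloor E\rfloor}=(1+o(1))\lambda^2\nu(\lambda).$$
For integer $E$ it is the mean number of neighbours of a node of degree $E$ that have the same degree. Note that $t\le1/\ell$ forces $\lambda\to\infty$. We also write
$$\bar t=t+c^{-0.7},\qquad\tau=\max\{t,\,c^{-1/2}\ell^{-9}\},\qquad X=c^{0.8}.$$

## 3 The resolvent equations at large finite connectivity

We first make (2) real, using the invariance of Cauchy laws that underlies Lloyd's model [15]. The *lift* of a complex number $\zeta$ is $\operatorname{Re}\zeta+\mathsf C\operatorname{Im}\zeta$, where $\mathsf C$ is an independent standard Cauchy variable. In law, lifting commutes with inversion and with addition within a half-plane.

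Given a law $\mu$ on $\mathbb R$, let $\Sigma_m=\eta\mathsf C+g_1+\dots+g_m$ with independent $g_i\sim\mu$. Let $T\mu$ be the law of $1/(d-E-\Sigma_{d-1})$, where $d\sim q$. By (2), the law $\mu_z$ of the lift of $G(z)$ is a fixed point of $T$. If $G(E+i0)$ is almost surely real, its law is a fixed point with $\eta=0$. In sections 3 and 4, $\mu$ denotes a fixed point of one of these two kinds.

**Proposition 1.** *For $m\ge\ell^2/3$, $\Sigma_m$ has a $C^1$ density $P_m$ with $\|P_m\|_\infty,\|P_m'\|_\infty\le c^4$.*

This replaces the smooth potential of the Anderson model. With $b_k=(k-1)q_k$, define
$$f(v)=\sum_kq_kP_{k-1}(k-E-v),\qquad w(v)=\sum_kb_kP_{k-2}(k-E-v).\tag{3}$$
Thus $f$ is the density of $1/g$. The function $w$ is the intensity of the effective potential at a node of a path, summed over the choice of the next node. To describe it we need
$$E_k=k+k\sum_{j\ne k}\frac{q_j}{k-j},\qquad\Delta(E)=\inf_{j,j'\in\mathbb Z}\Big|j-E-\frac1{j'-E}\Big|,\tag{4}$$
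with $\Delta=0$ on $\mathbb Z$. One has $E_k=k+1+o(1)$ as $k/c\to\infty$ (appendix B). The function $\Delta$ is continuous and 1-periodic, has countably many zeros, and equals $1/10$ at half-integers. It measures how far $E$ is from resonating with one node or with two adjacent nodes.

**Proposition 2.**

*(a) For every interval $I$,*
$$\Big|\int_Iw-\sum_{k-E\in I}b_k\Big|\le c^{0.02}.\tag{5}$$
*If $I\subset[-X,X]$, then also*
$$\Big|\int_Iw-t|I|\Big|\le2t+c^{-0.05}\,\bar t\,|I|.\tag{6}$$

*(b) $w_*:=\sup_{[-X,X]}w\le Ct/\tau+c^{-0.8}$.*

*(c) Let $t\le1/\ell$ and $\Delta(E)\ge\varepsilon$. Put $\rho=\varepsilon^3/100$ and $Z=\{|v|\le2/\rho:\operatorname{dist}(v,\mathbb Z-E)\ge\rho\}$. Then*
$$\sup_Zw=O(1/\ell),\qquad\int_Zw=o(1/\ell),\qquad\sup_{|v|\le2\rho}w=o(1/\ell).$$

*(d) Let $c^{-0.65}\le t\le1/\ell$ and $|v|\le1/4$. Then $w(v)\le\pi^{-2}+o(1)$. If moreover $t\ge c^{-1/2+\varepsilon/3}$, and $k+1$ is the integer nearest to $E$, then*
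$$w(v)=\frac{t^2}{(E_k-E-v)^2+\pi^2t^2}+o(1).\tag{7}$$

The spectral type is decided by the analogue of the transfer operator of [4,7]. For a positive measure $m$, put $h(u)=\int w(u+g)\,m(dg)$. Let $\mathcal T_sm$ be the image of $|u|^{-s}h(u)\,du$ under $u\mapsto1/u$.

**Proposition 3.** *Let $I$ be an interval of energies. Suppose that for some $s,\vartheta\in(0,1)$ and $K<\infty$, the mass of $\mathcal T_s^n(|g|^s\mu_z)$ is at most $K\vartheta^n$ for all $n$, all $E\in I$ and all $0<\eta\le e^{-c}$. Then the spectrum in $I$ is almost surely pure point.*

**Proposition 4.** *Let $t\ge c^{-0.65}$ on an interval $I$. Suppose that whenever $E\in I$ and $G(E+i0)$ is almost surely real, there is a compact set $S\subset\mathbb R\setminus\{0\}$ for which*
$$\mathcal Z_n=\int_{S^n}\prod_{j=1}^{n-1}w\Big(\frac1{g_j}+g_{j+1}\Big)\prod_{j=1}^n\frac{dg_j}{|g_j|}\tag{8}$$
*satisfies $\limsup\mathcal Z_n^{1/n}>1$. Then $\operatorname{Im}G(E+i0)>0$ almost surely for almost every $E\in I$, and the spectrum in $I$ is almost surely purely absolutely continuous.*

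## 4 Results for the phase diagram

Let $\lambda_1\sim\gamma^{-1}\ln\ln c$ be the largest solution of
$$2\lambda^2\nu(\lambda)\ln c=1.$$
Define also
$$\sigma(\lambda)=4(1+\gamma)\Big(\frac{\ln c}{\gamma\lambda}-1\Big),\qquad\lambda_2=\frac{\ln c}{\gamma}\,\min\Big\{\frac12,\ \frac{4(1+\gamma)}{\pi^2+4(1+\gamma)}\Big\}.$$
For $k<c\lambda_2$ we have $\sigma(k/c)>\pi^2$, and we put
$$t_k=kq_k,\qquad W_k=t_k\sqrt{\sigma(k/c)-\pi^2}.$$

**Theorem.** *Fix $\gamma>0$ and $\varepsilon\in(0,1/10)$. For all sufficiently large $c$, the following hold almost surely on the tree of section 2.*

1. *(Extended bulk.) The spectrum is purely absolutely continuous for $\varepsilon\le E/c\le\lambda_1-\varepsilon$.*
2. *(Comb.) It is pure point on the set where $\lambda_1+\varepsilon\le E/c\le\ell^2$ and $\Delta(E)>\varepsilon$. For every integer $k$ with $\lambda_1\le k/c\le(1-\varepsilon)\lambda_2$, it is purely absolutely continuous for $|E-E_k|\le\varepsilon t_k$.*
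3. *(Band edges.) If $\varepsilon\lambda_2\le k/c\le(1-\varepsilon)\lambda_2$, it is purely absolutely continuous for $|E-E_k|\le(1-\varepsilon)W_k$, and pure point for $(1+\varepsilon)W_k\le|E-E_k|\le2/3$.*
4. *(Localized tail.) It is pure point for $(1+\varepsilon)\lambda_2\le E/c\le\ell^2$.*

All these sets lie in the spectrum. Within the comb, part 2 gives an extended band near every integer and a localized interval around every half-integer. The spectral type therefore changes at least $(2-3\varepsilon)c\lambda_2$ times.

### 4.1 Integrals of the kernel

Let $|g|\le c^{0.7}$ and $0<\rho\le1\le R\le c^{0.7}$. Integrate by parts, using (6) for $|u|\le X/2$ and (5) beyond. With (1) this gives
$$\int_{1\le|u|\le\varepsilon c/2}\frac{w(u+g)}{|u|}du=2t\ell+O(\bar t),\qquad\int_{\rho\le|u|\le R}\frac{w(u+g)}{|u|}du\le C\bar t\Big(\frac1\rho+\ln R\Big).\tag{9}$$
When $\lambda\to\infty$, the range $|u|>\varepsilon c/2$ is dominated by degrees $k=o(E)$. Since $\sum_kb_k\sim(1+1/\gamma)c$, we obtain
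$$\alpha:=\sup_{|g|\le c^{0.7}}\int_{|u|\ge1}\frac{w(u+g)}{|u|}du=2t\ell+\frac{1+1/\gamma+o(1)}{\lambda},\qquad\int_{c\le|v|\le c\ell^3}\frac{w(v)}{|v|}dv\sim\frac{1+1/\gamma}{\lambda}.\tag{10}$$

We also need
$$\sigma_R=\iint_{|u|,|g|\ge R}\frac{w(u+g)}{|u||g|}\,du\,dg=\int w(v)H(v)\,dv,\qquad H(v)=\int_{|g|,|v-g|\ge R}\frac{dg}{|g||v-g|}.$$
For $|v|\ge2R$ one has $H(v)=2|v|^{-1}\ln(v^2/R^2-1)$, and always $H\le2/R$. The range $|v|>c\ell^3$ is negligible by (5). Hence
$$\sigma_R\le4\alpha\ln(c\ell^3/R)+C\bar t+c^{-1/2}.\tag{11}$$

If $c^{-0.65}\le t\le1/\ell$ and $R=\ell/t$, then $\ln(c/R)=\ell-\gamma\lambda+O(\ln\ell)$, so
$$4\,\frac{1+1/\gamma}{\lambda}\,\ln(c/R)\sim\sigma(\lambda).\tag{12}$$
Let $\sigma_-$ be the integral $\sigma_R$ restricted to $|u|,|g|\le c^2$. For $|v|\le c\ell^3$, this restriction changes $H(v)$ by $O(c^{-2})$. So (10) and (12) give $\sigma_-\ge(1-o(1))\sigma(\lambda)$.

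### 4.2 Extended states

#### 4.2.1 The bulk

In part 1 we have $2t\ell\ge e^{\gamma\varepsilon/2}$. Take $S=\{2/(\varepsilon c)\le|g|\le1\}$ and integrate (8) over $g_1,g_2,\dots$ in turn. By (9), each integration gives a factor $(1+o(1))2t\ell>1$. Proposition 4 proves part 1.

#### 4.2.2 The bands

Let $\lambda_1\le k/c\le(1-\varepsilon)\lambda_2$. Then $t_k\ge c^{-1/2+\varepsilon/2-o(1)}$ and $\sigma:=\sigma(k/c)\ge\pi^2/(1-\varepsilon)$. Put $x=|E-E_k|/t_k$. In the extended regions of parts 2 and 3,
$$x=O(1),\qquad x^2\le(1-\varepsilon)^2(\sigma-\pi^2).$$

Take $R=\ell/t$. In (8), restrict to $R\le|g_j|\le c^2$ for even $j$, and to $R\le|1/g_j|\le c^2$ for odd $j$. For even $j$ the argument of $w$ has modulus at most $2t/\ell$. By (7), that factor is at least $w_-=(1-o(1))/(x^2+\pi^2)$. The remaining integrals factor into pairs, so $\mathcal Z_{2n}\ge\sigma_-^nw_-^{n-1}$. Finally,
$$\sigma_-w_-\ge\frac{(1-o(1))\,\sigma}{(1-\varepsilon)^2(\sigma-\pi^2)+\pi^2}>1.$$
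Proposition 4 proves the extended statements of parts 2 and 3.

### 4.3 Localized states

We bound $\mathcal T_1$ on four convex classes of positive measures. A row of each table below has the following meaning. For $m$ in the class of the row, $\mathcal T_1m$ is dominated by a sum of measures from the column classes, with the listed coefficients. Note that $\mathcal T_1m$ has density $h(1/g)/|g|$.

It suffices to show that the table is within $o(1)$ of a compact family of matrices with spectral radii less than one. Its powers then decay exponentially and uniformly, and the hypothesis of Proposition 3 follows in three steps.

- *Passing to $s<1$.* Each class is bounded in mass or in $L^2$, and $w\in L^1\cap L^\infty$. So $h$ is bounded in $L^2\cap L^\infty$ in terms of $c$ alone. As $s\uparrow1$, $|u|^{-s}\to|u|^{-1}$ in $L^2(|u|\ge1)$, and $|u|^{-s}\le c^{1-s}|u|^{-1}$ for $|u|\le c$. The range $|u|>c$ always goes into class $\mathcal A$. Thus $\mathcal T_s$ has the same table, up to $o(1)$, for some $s=s(c)\in(1/2,1)$.
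- *The initial measure.* By Proposition 1, $\mu_z$ has density at most $c^4/g^2$. So $|g|^s\mu_z$ is dominated by multiples of the classes $\mathcal C$ and $\mathcal D$.
- *Total mass.* One more application of $\mathcal T_s$ to any class gives a bounded mass $\int|u|^{-s}h$.

#### 4.3.1 Between the bands

Let $\lambda\ge\lambda_1+\varepsilon$ and $\Delta(E)>\varepsilon$. Then $t\le1/\ell$, and $\alpha\le e^{-\gamma\varepsilon/2}$ by (10). Take $\rho$ and $Z$ from Proposition 2(c). Let $F$ be the $\varepsilon/2$-neighbourhood of $\{1/x:x\in\mathbb Z-E\}$. Since $|x|\ge\varepsilon$ on $\mathbb Z-E$,
$$\operatorname{dist}(F,\mathbb Z-E)\ge\varepsilon/2,\qquad\operatorname{dist}(u,\mathbb Z-E)\le2\rho\ \Rightarrow\ 1/u\in F.\tag{13}$$
The classes are:

- $\mathcal A$: mass at most $1$, supported in $|g|\le\rho$;
- $\mathcal B$: mass at most $1$, supported in $F$;
- $\mathcal C$: density at most $\mathbf 1_{|g|\ge\rho}/(\ell|g|)$;
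- $\mathcal D$: mass at most $1/\ell$, supported in $|g|\le1/\rho$.

| from / to | $\mathcal B$ | $\mathcal D$ | $\mathcal C$ | $\mathcal A$ |
|---|---|---|---|---|
| $\mathcal B$ | $0$ | $O(1)$ | $O(1)$ | $\alpha$ |
| $\mathcal D$ | $0$ | $o(1)$ | $O(1)$ | $o(1)$ |
| $\mathcal C$ | $0$ | $0$ | $\alpha+o(1)$ | $O(1)$ |
| $\mathcal A$ | $o(1)$ | $o(1)$ | $o(1)$ | $\alpha$ |

The range $|u|\ge1/\rho$ gives the last column, by (10) and (11). In row $\mathcal C$, we have $h\le(\alpha+C\bar t)/\ell$ on all of $|u|<1/\rho$, by (9).

In the other rows, $|u|\le\rho$ goes into $\mathcal C$. There $h$ is bounded by $\sup_{|v|\le2\rho}w$ in row $\mathcal A$, by $\sup_Zw$ in row $\mathcal B$, and by $w_*/\ell$ in row $\mathcal D$.

The middle range $\rho<|u|<1/\rho$ has mass $O(\bar t)\,m(\mathbb R)$. In rows $\mathcal B$ and $\mathcal D$ we put it into $\mathcal D$. In row $\mathcal A$, the part with $u+g\in Z$ has mass $o(1/\ell)$ and goes into $\mathcal D$. The rest goes into $\mathcal B$, by (13).

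Up to $o(1)$ the table is triangular, with spectral radius $\alpha$. This completes part 2.

Suppose instead that $t\le c^{-1/2-\varepsilon/4}$. Proposition 2(b) gives $w_*=o(1/\ell)$, and also $\bar t=o(1/\ell)$. The same table then holds with $F=\emptyset$ and no condition on $\Delta$. This proves part 4 at these energies.

#### 4.3.2 Close to the bands

Now let $\lambda\ge\varepsilon\lambda_2/2$ and $t\ge c^{-0.65}$. Then $\alpha=O(1/\ell)$ and $\sigma(\lambda)=O(1)$. Put
$$r=t/\ell,\qquad\rho=t\ell,\qquad w_0=\sup_{|v|\le2r}w.$$
The classes are now:

- $\mathcal A$: mass at most $1$, supported in $|g|\le r$;
- $\mathcal B$: density at most $\big(w_0\mathbf 1_{|g|\ge1/r}+w_*\mathbf 1_{1/\rho\le|g|<1/r}\big)/|g|$;
- $\mathcal C$: density at most $\mathbf 1_{|g|\ge\rho}/|g|$;
- $\mathcal D$: mass at most $1$, supported in $|g|\le1/\rho$.

| from / to | $\mathcal D$ | $\mathcal C$ | $\mathcal A$ | $\mathcal B$ |
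|---|---|---|---|---|
| $\mathcal D$ | $o(1)$ | $O(1)$ | $o(1)$ | $0$ |
| $\mathcal C$ | $o(1)$ | $o(1)$ | $O(1)$ | $0$ |
| $\mathcal A$ | $o(1)$ | $0$ | $o(1)$ | $1$ |
| $\mathcal B$ | $o(1)$ | $o(1)$ | $w_0\sigma(\lambda)+o(1)$ | $0$ |

The range $|u|\ge1/r$ goes into $\mathcal A$. Its mass is at most $\alpha$ in rows $\mathcal A$ and $\mathcal D$, and at most $\sigma_1+2\alpha\ln(1/\rho)$ in row $\mathcal C$. In row $\mathcal B$ it is at most $w_0\sigma_{1/r}+4w_*\alpha\ln\ell$, and (10)–(12) apply.

In rows $\mathcal A$ and $\mathcal D$, the range $|u|\le\rho$ goes into $\mathcal B$ and $\mathcal C$ respectively. The range $\rho<|u|<1/r$ has mass $O(1/\ell)$ by (9), and goes into $\mathcal D$.

In rows $\mathcal B$ and $\mathcal C$, we have $h=O(1/\ell)$ for $|u|<1/r$. We put $|u|\le1/\rho$ into $\mathcal C$. The rest has mass $O(\ln\ell/\ell)$ and goes into $\mathcal D$.

Without its $o(1)$ terms, the table has spectral radius $\sqrt{w_0\sigma(\lambda)}$. In the localized region of part 3, (7) bounds this away from one:
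$$w_0\sigma\le\frac{\sigma}{(1+\varepsilon)^2(\sigma-\pi^2)+\pi^2}+o(1).$$

In part 4 it remains to treat $t>c^{-1/2-\varepsilon/4}$. Such energies exist only if the minimum defining $\lambda_2$ is its second term, so that $\sigma(\lambda_2)=\pi^2$. Then $\sigma(\lambda)\le\pi^2/(1+\varepsilon)$, while $w_0\le\pi^{-2}+o(1)$. The theorem is proved. ∎

### 4.4 Finite networks

**Corollary.** *Fix $c$ as in the theorem, and let $(\mathcal E_a,\psi_a)$ be orthonormal Laplacian eigenpairs of the $N$-node configuration model. For each closed interval $I$ in an extended region of the theorem,*
$$\lim_{N\to\infty}\mathbb E\,\frac1N\sum_{\mathcal E_a\in I}\sum_i|\psi_a(i)|^4=0.$$
*Take $N\to\infty$ and then $\eta\to0$. For almost every $E$, the limiting LDoS distribution has no mass at zero in the extended regions, and is concentrated at zero in the localized regions.*

*Proof.* Local convergence and essential self-adjointness imply that the spectral measure at a uniform node converges in law to the one at $o$ [16]. The statement on the LDoS follows from the theorem and Proposition 4. Next, $\sum_{\mathcal E_a\in I}|\psi_a(i)|^4$ is at most the sum of the squared atoms in $I$ of the spectral measure at $i$. This is a bounded upper semicontinuous function of the measure, and it vanishes on the tree. ∎

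The spectral measure at $o$ has mean $d_o$ and variance $d_o$. So, as $c\to\infty$, the fraction of eigenvalues covered by part 1 tends to $\int_\varepsilon^\infty\nu=1-O(\varepsilon^\gamma)$.

## 5 Summary and conclusions

For the model considered here, the limits $c\to\infty$ and $\eta\to0$ do not commute. The solution of [3] describes the spectrum of $L/c$ at a resolution much coarser than $1/c$, where the bulk looks localized. At finer resolution, nodes of nearly equal degree hybridize and the bulk is extended.

Above $\lambda_1$ the discreteness of the degrees takes over. Hubs of degree $k$ have energies spread around $E_k$ with Cauchy width $\pi t_k$, and they couple through ordinary nodes. They form an extended band, which closes at $\lambda_2$.

Several questions remain open. We do not determine the spectral type inside the transition windows, so we do not show that each band edge is a single point. We do not treat $E<\varepsilon c$, $E>c\ell^2$, random couplings, or $c$ growing with $N$. Pure point spectrum on the tree does not by itself localize individual eigenvectors of a finite network. Finally, the required size of $c$ is not explicit, and the comb contains a vanishing fraction of the states as $c\to\infty$.

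## A Regularity of the resolvent distribution

We prove Proposition 1 and Proposition 2(a,b). Fourier decay of resolvent laws is also used, qualitatively and by a different route, in [12].

### A.1 An invariant class

Let $\mathcal K$ be the set of laws $\mu$, with characteristic function $\varphi$, that satisfy the following conditions.

- **(K1)** $\mu(|g|>x)\le c^{-0.99}/x$ for all $x>0$, and $\mu$ has density at most $c^{-0.99}/g^2$ on $|g|>1/X$.
- **(K2)** $\mu(|g|>x)\le5\bar t/(Ex)$ for $1/X\le x\le1$.
- **(K3)** If $t\ge c^{-0.65}$, then $|\varphi(\xi)|\le1-t|\xi|/E$ for $C_0\le|\xi|\le c^{0.6}$.
- **(K4)** $|\varphi(\xi)|\le1-\theta_0\min\{1,|\xi|/(c\ell^7)\}^2$.
- **(K5)** $|\varphi(\xi)|\le c^{10}|\xi|^{-1/5}$.

The large absolute constant $C_0$ and the small constant $\theta_0(\gamma)$ are fixed in A.3. The class is weakly closed. It contains the law $\mu^{(0)}$ with $\varphi(\xi)=\exp(-2t|\xi|/E-\xi^2/c^2)$.

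We show below that $T\mathcal K\subset\mathcal K$. For $\eta>0$, $T^n\mu^{(0)}$ is the lifted law of the cavity resolvent on the tree cut at depth $n$, with real boundary values. These resolvents converge to $G$ by essential self-adjointness. Hence $\mu_z\in\mathcal K$, and so is any weak limit as $\eta\to0$. It therefore suffices to prove our estimates for $\mu\in\mathcal K$.

### A.2 Estimates within the class

Let $\mu\in\mathcal K$. We omit the term $\eta\mathsf C$ from the notation. Its tail is at most $e^{-c}/x$, and by the derivative bound below it changes the densities uniformly by at most $e^{-c/3}$. It is absorbed in every estimate.

**Tails.** We have $\mathbb P(|\Sigma_m|\ge x)\le m\,\mathbb E\min(|g|,x)/x$. So (K1) gives
$$\mathbb P(|\Sigma_m|\ge x)\le\frac{4\ell mc^{-0.99}}x\quad(x\le c^2),\qquad\mathbb P(|\Sigma_m|\ge x)\le Cmx^{-4/5}\quad(x\ge\tfrac12).\tag{A.1}$$

**Densities.** Let $m\ge\ell^2/3$. Use (K4) for $|\xi|\le c^{100}$ and (K5) beyond. This gives $\int_{|\xi|\ge c\ell^7}(1+\xi^2)|\varphi|^m\le1$, and Proposition 1 follows by Fourier inversion. For $m\ge c/\ell$, the same bounds give
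$$\int_{|\xi|\ge c^{1/2}\ell^9}(1+\xi^2)|\varphi|^m\le c^{-10},\qquad\|P_m\|_\infty\le c^{1/2}\ell^9,\qquad\|P'_m\|_2\le c^{0.76}.\tag{A.2}$$
Together with (K3), this yields $\|P_m\|_\infty\le C/\tau$ for $m\ge E/8$.

We treat $w$ and $Ef$ together. Both have the form
$$\omega(v)=\sum_k\beta_kP_{k-i}(k-E-v),\qquad i\in\{1,2\},\qquad\beta_k\le C\ell^2e^{-\gamma k/3c}.$$
Degrees $k>c\ell^4$ contribute less than any power of $1/c$ and are discarded. Call $k$ *near* if $|k-E|\le c^{0.9}$, and *far* otherwise. For near $k$, $\beta_k=t(1+O(c^{-0.1}))$.

**Proof of (5).** By (A.1), for every $y$,
$$\Big|\int_{-\infty}^y\omega-\sum_{k-E\le y}\beta_k\Big|\le\sum_k\beta_k\,\mathbb P(|\Sigma_{k-i}|\ge|k-E-y|)\le C\ell^8c^{0.01}.$$
This proves (5) for $\omega$, with $\beta_k$ in place of $b_k$.

**Far degrees.** Let $\ell^2-2\le m\le c\ell^4$ and $c^{0.9}/2\le|x|\le c^2$, and put $y=c^{-0.01}|x|$. By (K1), the event that some summand exceeds $y$ in modulus contributes at most $mc^{-0.99}y^{-2}$ to $P_m(x)$.

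Otherwise, split the summands into two halves. In one half the moduli sum to at least $|x|/2$. By exponential Markov with parameter $1/y$, this has probability at most $2\exp(-c^{0.01}/2)$. The other half has density at most $c^4$. Therefore $P_m(x)\le c^{0.04}/x^2$, and far degrees contribute at most $c^{-0.85}$ to $\omega$ on $[-X,X]$.

**Near degrees.** Put $n=\lfloor E-c^{0.9}\rfloor-2$. Write $\Sigma_{k-i}=\Sigma_n+\Sigma_k'$, where $\Sigma_k'$ has at most $3c^{0.9}$ terms. The near contribution is
$$(1+O(c^{-0.1}))\,t\int P_n(y-E-v)\,U(dy),\qquad U=\sum_{k\text{ near}}\operatorname{Law}(k-\Sigma_k').\tag{A.3}$$
Split $U=U^0+U^1$ according to whether $|\Sigma'_k|\le c^{-0.01}$ or not. By (A.1), $U^0$ puts mass between $1-c^{-0.06}$ and $1$ within $c^{-0.01}$ of each near integer. For any unit interval $I$,
$$U^1(I)\le\sum_{k\text{ near}}\mathbb P\big(|\Sigma_k'|\ge\max\{c^{-0.01},\operatorname{dist}(k,I)\}\big)\le c^{-0.06}.$$
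Hence $U(I)\le(1+c^{-0.06})(|I|+\frac32)$ for all intervals. For intervals within $2X$ of $E$, also $U(I)\ge(1-c^{-0.06})(|I|-\frac32)$. The integral of (A.3) over $I$ is $(1+O(c^{-0.1}))\,t\,\mathbb E\,U(I+E+\Sigma_n)$, and $\mathbb P(|\Sigma_n|>X)\le c^{-0.7}$. This proves (6) for $\omega$.

**Pointwise bound.** For a fixed $\delta\in(0,1]$, write $\mu=\mu_\circ+\mu_\bullet$, the restrictions to $|g|\le\delta$ and $|g|>\delta$. Then
$$\mu^{*n}=\sum_J\binom nJ\mu_\bullet^{*J}*\mu_\circ^{*(n-J)},\qquad\binom nJ\mu_\bullet(\mathbb R)^J\le\frac{(5\bar t/\delta)^J}{J!}.\tag{A.4}$$
By (K1), $\mu_\bullet$ has density at most $1$. The terms with $J>n/2$ thus have total density at most $2^n\mu_\bullet(\mathbb R)^{n/2-1}$, which is negligible.

For $E/3\le m\le E$, let $Q_m\le P_m$ be the density of $\mu_\circ^{*m}$, and let $\bar x_m=m\int g\,d\mu_\circ$. By (K1) and (K2), $m\int g^2d\mu_\circ\le C\bar t$. If the sum deviates from $\bar x_m$ by $y$, one of its halves deviates by $y/2$, and the other has density at most $C/\tau$. Bennett's inequality gives
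$$Q_m(x)\le\frac C\tau\min\Big\{1,\Big(\frac{C\bar t}{\delta y}\Big)^{y/4\delta}\Big\},\qquad y=|x-\bar x_m|.\tag{A.5}$$
Put $\|Q\|_W=\sum_{j\in\mathbb Z}\sup_{[j,j+1]}Q$. Then (A.5) gives $\|Q_m\|_W\le C/\tau$. The convolution of $Q$ with a measure is at most $\|Q\|_W$ times the largest mass of a unit interval. Taking $\delta=1$ in (A.3) and (A.4) proves Proposition 2(b) for $\omega$.

### A.3 Invariance

Under $T\mu$, the variable $u=1/g$ has density $f$. In this subsection $\varphi$ is the characteristic function of $T\mu$.

**(K1) and (K2).** We have $f\le C/c$ on $[-X,X]$. By (5), $\mathbb P(|u|<y)\le Cy/c$ for $y\ge X$ as well. This gives (K1). Condition (K2) follows from (6).

**(K3).** Let $1\le|\xi|\le c^{0.6}$. Bound the range $|u|\le|\xi|^{1/2}$ by its mass, and integrate by parts elsewhere using (6). Since $\int_{-X}^X(e^{i\xi/u}-1)du=-\pi|\xi|+O(\xi^2/X)$, we get
$$E\int_{-X}^X(e^{i\xi/u}-1)f(u)\,du=-\pi t|\xi|+O\big(\bar t|\xi|^{1/2}+c^{-0.04}\bar t|\xi|\big),\tag{A.6}$$
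with absolute constants. Bound the contribution of $|u|>X$ to $|\varphi|$ by its probability. For $t\ge c^{-0.65}$ we have $\mathbb P(|u|\le X)\ge\pi t|\xi|/E$, so
$$|\varphi(\xi)|\le1-\frac{\pi t|\xi|}E\big(1-O(|\xi|^{-1/2}+c^{-0.04})\big).\tag{A.7}$$
This gives (K3) for a large absolute $C_0$.

**(K5).** Let $|\xi|\ge1$ and $Y=|\xi|^{1/4}$. Integration by parts on $[-Y,Y]$ gives $|\varphi(\xi)|\le\mathbb P(|u|>Y)+Cc^4Y^3/|\xi|$. Now apply (A.1).

**(K4).** Let $B$ be the integers in $[c,2c]$ if $\lambda\ge4$, and those in $[5c,6c]$ otherwise. On $B$ we have $q_k\asymp1/c$, and $k-E$ has a fixed sign and size comparable to $D=\max(c,E)$. Put $u_k=k-E-\Sigma_{k-1}$, using one sequence of summands for all $k$. By (A.1), $|\Sigma_{k-1}|\le c^{0.02}$ with probability $1-o(1)$.

Suppose first that $|\xi|\ge c^{2.85}$. Integration by parts over that range, with (A.2), gives for $k\in B$
$$|\mathbb Ee^{i\xi/u_k}|\le o(1)+CD^2|\xi|^{-1}\big(\|P_{k-1}\|_\infty+c^{0.01}\|P'_{k-1}\|_2\big)=o(1).$$
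Since $\sum_{k\in B}q_k$ is bounded below, (K4) follows.

For $0<|\xi|<c^{2.85}$, put $j=\min\{\lfloor c/2\rfloor,\lceil c^{2.5}/|\xi|\rceil\}$ and $\Theta=|\xi|jc/D^3$. Then
$$\Theta\le2c^{0.85},\qquad\min(1,\Theta)\ge\min\{1,|\xi|/(c\ell^7)\}.$$
Let $k$ lie in the lower half of $B$. By (A.1), with probability $1-o(1)$,
$$\frac\xi{u_k}-\frac\xi{u_{k+j}}=\phi_k(1+O(c^{-0.98}))=\phi_k+o(\min(1,\Theta)),\qquad\phi_k=\frac{\xi j}{(k-E)(k+j-E)}.$$
The sequence $\phi_k$ is monotone, with increments of size comparable to $\Theta/c=o(1)$. So for a fixed fraction of these $k$, its distance from $2\pi\mathbb Z$ is at least a constant times $\min(1,\Theta)$. For them,
$$|\mathbb Ee^{i\xi/u_k}+\mathbb Ee^{i\xi/u_{k+j}}|\le2-\mathrm{const}\cdot\min(1,\Theta)^2 .$$
Each degree belongs to at most two pairs. Extracting the pairs from $\varphi=\sum_kq_k\mathbb Ee^{i\xi/u_k}$, each with weight $\frac12\min_Bq_k$, proves (K4) with $\theta_0$ depending only on $\gamma$. ∎

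## B Fine structure of the kernel

We prove Proposition 2(c,d). Now $\mu=T\mu$ and $t\le1/\ell$, so $\lambda\to\infty$.

Let $|k-E|\le C$. Pair the degrees on the two sides of $k$, using $|q_{k+j}-q_{k-j}|\le Cq_kj/c$ for $j\le c$. With (1), this gives
$$E\sum_{|j-E|>X}\frac{q_j}{j-E}=k-E_k+O\Big(c^{-0.2}t+\frac{\ell^2}c\Big),\qquad E\sum_{|j-E|>X}\frac{q_j}{(j-E)^2}=O\Big(\frac tX+\frac{\ell^2}c\Big).\tag{B.1}$$
In the first sum, the terms with $|j-E|\le c$ contribute $O(t)$. Those with $j\le E/2$ contribute $-1+o(1)$, and the rest contribute $o(1)$. Hence $E_k=k+1+o(1)$.

Take $\rho=\varepsilon^3/100$ and $\delta=\rho/10$ in (A.4). For $m\in\{n-1,n\}$, (5), (6) and (B.1) give
$$\bar x_m=m\int_{|u|\ge1/\delta}f(u)\,\frac{du}u=-1+o(1).$$
The variance of the small summands and the probability that $J\ge1$ are both $O(\bar t)$. So $\Sigma_n\to-1$ in probability.

The following contribute $O(\bar t^2+c^{-0.06})$ to $\omega$ on $[-X,X]$:

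- the far degrees and the measure $U^1$;
- the terms with $J\ge2$;
- for $J\le1$, the part of $Q_m$ where $|x+1|>9\delta$, by (A.5).

Two terms remain for each near degree $k$. The term $J=0$ is supported at distance less than $\rho$ from $k+1-E$. The terms $J=1$ have total size $O(\bar t)$. They are supported within $\rho$ of $k+1-E-g$, where $g$ is the large summand.

**Proof of (c).** The terms $J=0$ vanish on $Z$, so $\sup_Z\omega=O(1/\ell)$. Also, by (A.3),
$$\int_Z\omega\le Ct\,\mathbb P(|\Sigma_n+1|\ge\rho/2)+O(c^{-0.06})=o(1/\ell).$$
For $|v|\le2\rho$, the terms $J=0$ vanish again. A term $J=1$ requires $g$ to lie within $3\rho$ of $\mathbb Z-E$. By (13), this forces $1/g\in Z$. Hence these terms contribute at most $Cn\int_Zf=o(1/\ell)$, by the last display with $\omega=Ef$.

**Proof of (d).** Let $k+1$ be the integer nearest to $E$. For $|v|\le1/4$, the terms $J=0$ of all other degrees vanish. Therefore
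$$w(v)=b_kP_{k-2}(k-E-v)+o(1),\qquad b_k\sim t.$$
In the Fourier integral for $P_{k-2}$, put $\xi=\zeta/t$. The range $|\xi|>c^{0.6}$ is negligible by (A.2). On the rest, (K3) gives the integrable majorant $Ce^{-|\zeta|/2}$. By (A.7),
$$t\|P_{k-2}\|_\infty\le\frac1{2\pi}\int e^{-\pi|\zeta|}d\zeta+o(1)=\pi^{-2}+o(1).$$

Now let $t\ge c^{-1/2+\varepsilon/3}$ and fix $\zeta\ne0$. Use (A.6) for $|u|\le X$. For $|u|>X$, (5) replaces $Ef$ by $E\sum_jq_j\delta_{j-E}$, with error $O(c^{0.02}|\xi|/X)=o(1)$. Expanding the exponential and using (B.1),
$$E\big(\varphi(\zeta/t)-1\big)=-\pi|\zeta|+i\zeta(k-E_k)/t+o(1).$$
Since $E|\varphi-1|^2=O(1/(Et^2))=o(1)$, the same expansion holds for $(k-2)\ln\varphi(\zeta/t)$. By dominated convergence, the density of $(\Sigma_{k-2}-k+E_k)/t$ converges uniformly to $1/(x^2+\pi^2)$. This is (7). ∎

## C The criterion for localization

We prove Proposition 3 by the fractional moment method [5], with a final step adapted from Graf [17].

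Let $x_0,\dots,x_n$ be a path down from the root of a cavity tree. The resolvent entry of that tree between its ends is
$$\mathcal G(x_0,x_n)=\prod_jG_{x_j}=1/\det M.$$
Here $M$ is tridiagonal with off-diagonal entries $-1$. Its diagonal entry $\zeta_j$ is $d_{x_j}-z$ minus the cavity resolvents of the children of $x_j$ off the path.

The determinant is affine in each $\zeta_j$. It is nonzero when $\operatorname{Im}\zeta_0<0$ and all $\operatorname{Im}\zeta_j\le0$, because a null vector would vanish at $x_0$ and hence everywhere. Lift $\zeta_n,\dots,\zeta_0$ in that order. By the Poisson formula, each step preserves the conditional mean of $\ln|\det M|$. By Jensen's inequality, it cannot decrease the mean of $|\det M|^{-s}$.

After lifting and summing over paths, $1/\zeta_n$ has law $\mu_z$, and the other $\zeta_j$ independently have intensity $w$. Thus
$$\mathbb E\sum_{x_n}|\mathcal G(x_0,x_n)|^s\le\mathcal T_s^n(|g|^s\mu_z)(\mathbb R)\le K\vartheta^n.\tag{C.1}$$

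Next, condition on $d_o$ and on the subtree of one child $i$ of $o$. Then $\operatorname{Im}G_{oo}$ is a bounded harmonic function of the sum of the other cavity resolvents. Lifting that sum and using Proposition 1,
$$\mathbb E[\operatorname{Im}G_{oo}\mid d_o,\text{ subtree of }i]\le\pi c^4.\tag{C.2}$$
In particular, a fixed energy in our range is almost surely not an atom.

Put $A_i=\sum_{|x|>R}|\mathcal G(i,x)|^2$, where $|x|$ is the distance from $o$. We have $\eta A_i\le\operatorname{Im}G_i$ and $\operatorname{Im}G_{oo}=|G_{oo}|^2(\eta+\sum_i\operatorname{Im}G_i)$. Therefore
$$\eta\sum_{|x|>R}|G_{ox}|^2\le\operatorname{Im}G_{oo}\sum_i\min(1,A_i)\le\operatorname{Im}G_{oo}\sum_i\sum_{|x|>R}|\mathcal G(i,x)|^s.$$
By (C.1) and (C.2), the expectation is at most $K'\vartheta^R$, uniformly in $E\in I$ and $\eta$. By the RAGE theorem in resolvent form [17], the continuous part of the spectral measure at $o$ gives $I$ the mass
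$$\lim_{R\to\infty}\lim_{\eta\to0}\frac\eta\pi\int_I\sum_{|x|>R}|G_{ox}(E+i\eta)|^2\,dE .$$
Fatou's lemma shows that this vanishes almost surely. ∎

## D The criterion for delocalization

We prove Proposition 4. The mechanism, and the use of a quantile of $\operatorname{Im}G$, come from Aizenman and Warzel [6]. We replace their averaging over the potential by a branching argument. Here $c$ and $E$ are fixed, and constants may depend on them.

For almost every $E$, all boundary values $G_x(E+i0)$ are almost surely finite and nonzero. By (2), the probability $p$ that $G(E+i0)$ is real solves $p=\sum_kq_kp^{k-1}$, so $p\in\{0,1\}$. We suppose $p=1$ and derive a contradiction. Write $g_x=G_x(E+i0)$ on a cavity tree.

**Positivity.** We have $g=1/(V-g')$, where $g'$ belongs to the first child. The variable $V$ is independent of that child's subtree and has density $\tilde w(v)=\sum_kq_kP_{k-2}(k-E-v)$. By (6), $w$, and hence $\tilde w$, is positive on an open subset of $(-2,2)$.

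So the support of $\mu$ in the projective line is invariant under a map $g\mapsto1/(v-g)$ that is conjugate to an irrational rotation. The support is therefore the whole line; a similar argument appears in [12]. Since $P_m=P_{m-1}*\mu$, the continuous functions $f$, $w$ and $\tilde w$ are positive everywhere.

**A branching process of resonances.** Condition on the tree down to a given depth and on the values $g_x$ at that depth. The subtrees below are then independent, each conditioned on its own value $g_x$.

Let $A=[2,3]$. If $g_x\in A$, call a descendant $y$ at distance $M=2n+1$ a *successor* of $x$ when
$$g_y\in A\qquad\text{and}\qquad\prod_{v\in(x,y]}|g_v|\ge1.$$
Given $g_x=g_0$, the intensity of the values along descending paths of length $M$ is
$$\frac{f(1/g_M)}{f(1/g_0)}\prod_{j=0}^{M-1}w\Big(\frac1{g_j}+g_{j+1}\Big)\prod_{j=1}^M\frac{dg_j}{g_j^2}.\tag{D.1}$$

On $S^n$, the product $\prod|g_j|$ meets only $O(n)$ dyadic intervals. One of them defines a set $\Omega\subset S^n$ that carries at least $\mathrm{const}\cdot\mathcal Z_n/n$ of the integral (8). The measure in (8) is invariant under the reversal
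$$(g_1,\dots,g_n)\mapsto(1/g_n,\dots,1/g_1).$$
Restrict (D.1) to paths made of a block in $\Omega$, a block in the reversal of $\Omega$, and a last value in $A$. On these paths $1\le\prod_{j=1}^M|g_j|\le6$. The three factors of $w$ joining the blocks, and the ratio of densities, are bounded below independently of $n$. The mean number of successors is therefore at least $\mathrm{const}\cdot(\mathcal Z_n/n)^2$. Fix $n$ so that this is at least $2$.

The second moment of the number of successors is bounded by some $K_1$, uniformly in $g_0\in A$. To see this, expand the square of the size of generation $M$ over pairs of children. Given the degree and two subtrees, $1/g_x$ still has density at most $c^4$. So conditioning on $g_x=g_0$ multiplies this finite second moment by at most $c^4/f(1/g_0)$.

Start from the root if its value lies in $A$, and let $N_i$ count the successors after $i$ steps. Given the past and $N_i\ge1$, the Cauchy–Schwarz and Chebyshev inequalities give
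$$\mathbb P(N_{i+1}\ge2N_i)\ge K_1^{-N_i},\qquad\mathbb P(N_{i+1}<\tfrac32N_i)\le4K_1/N_i.$$
Hence $p_0=\mathbb P(N_i\to\infty)>0$.

**The contradiction.** Let $Y_x=\operatorname{Im}G_x(E+i\eta)>0$, and let $Y$ be its value at the root. Choose $y_\eta>0$ with
$$\mathbb P(Y>y_\eta)\le p_0/2\le\mathbb P(Y\ge y_\eta).$$
Let $x'$ be the first child of $x$. For $g_0\in A$,
$$\mathbb P(Y_{x'}\ge y_\eta\mid g_x=g_0)=\frac{\mathbb E\big[\mathbf 1_{Y\ge y_\eta}\,\tilde w(1/g_0+g)\big]}{f(1/g_0)}\ge p_1>0.$$
The constant $p_1$ does not depend on $\eta$, as one sees by restricting $g$ to a compact set of probability at least $1-p_0/4$.

Iterating (2) and summing over the $N_i$ successors $x$,
$$Y\ge\sum_xY_{x'}\prod_{v\in[\mathrm{root},x]}|G_v(E+i\eta)|^2.$$
For fixed $i$, each product tends to a limit at least $4$ as $\eta\to0$. By conditional independence,
$$\frac{p_0}2\ge\liminf_{\eta\to0}\mathbb P(Y>y_\eta)\ge\mathbb E\big[1-(1-p_1)^{N_i}\big].$$
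As $i\to\infty$, the lower limit of the right side is at least $p_0$. This is a contradiction, so $\operatorname{Im}G(E+i0)>0$ almost surely.

**Purity.** For the first child of $o$ we have $\operatorname{Im}G_{oo}\le1/Y_1$. By (C.2),
$$\int_I\mathbb E\big[\operatorname{Im}G_{oo};\ \operatorname{Im}G_{oo}>H\big]\,dE\le\pi c^4\int_I\mathbb P(Y_1<1/H)\,dE.$$
The right side vanishes as $\eta\to0$ and then $H\to\infty$. So $\operatorname{Im}G_{oo}(E+i\eta)$ converges to its boundary value in $L^1(dE\otimes\mathbb P)$. The expected spectral mass of $I$ then equals its expected absolutely continuous mass, and the singular part vanishes almost surely. ∎
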